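# Sparse recovery from heavy-tailed measurements: the fourth moment enters additively

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, how many measurements are needed to stably recover a fixed $s$-sparse vector $x\in\mathbb C^n$ when the matrix has iid. centered entries of unit variance and fourth moment at most $\kappa$. For failure probability $\eta$, the answer is**
$$\frac{(s+\kappa)\log(en/s)}{\log(2+\kappa/s)}+\kappa\log\frac s\eta .$$
**In particular, $\mathcal O(s\log(en/s)+\kappa\log(n/\eta))$ measurements suffice for every target accuracy $\epsilon$. In the median-of-means guarantee of Fuchs, Krahmer and Kueng, the quantities $\kappa$, $s$, $\log(n/\eta)$ and $\log(1/\epsilon)$ are multiplied. Our bound is attained by a linearly convergent thresholding algorithm, and it extends to any moment of order above two. We also show that no additive bound is possible for the stable recovery of all sparse vectors at once.**

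## I. Introduction

Compressed sensing [1], [2] seeks to reconstruct an $s$-sparse signal $x\in\mathbb C^n$ from few linear measurements. We consider the model
$$y=Ax+h,\qquad \|h\|_2\le\epsilon\sqrt m .$$
The entries of $A\in\mathbb C^{m\times n}$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$. The noise $h$ is arbitrary and may depend on $A$.

Fuchs, Krahmer and Kueng [3] studied the noiseless problem under the sole additional assumption $\mathbb E|\xi|^4\le\kappa$. (Their matrix is $A/\sqrt m$, and their $\sigma^2$ is our $\kappa$.) They combine hard thresholding with median-of-means and use fresh rows in every iteration. Their main theorem recovers a fixed $s$-sparse unit vector to accuracy $\epsilon$, with probability $1-\eta$, from
$$\mathcal O\Big(\kappa\,s\,\log\frac{n\log(1/\epsilon)}{\eta}\,\log\frac1\epsilon\Big)$$
measurements. A related method is due to Liu, Li and Caramanis [4]. Zhou et al. [5] recently weakened its moment assumptions and reduced the amount of sample splitting.

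The Gaussian rate $s\log(en/s)$ is known for basis pursuit if about $\log n$ moments are controlled [6], [7], while four moments do not suffice for uniform recovery by that method [6]. Wei [8] analyzes a truncated Lasso under more than twenty moments. These works do not determine the optimal dependence on the size of the moments.

That dependence has been studied for Bernoulli matrices of density $1/\kappa$. Restricted isometry arguments give $\mathcal O(\kappa s\log(en/s))$ measurements [9]. Using expanders, Abdalla [10] obtained $\mathcal O(\kappa\log n)$ for $\kappa\gtrsim s$ and conjectured an additive bound for this ensemble. Lower bounds for sparsified Gaussian matrices appear in [11]. To our knowledge, no additive bound was known under a moment assumption alone.

Define
$$m_*(s,n,\kappa,\eta):=\frac{(s+\kappa)\log(en/s)}{\log(2+\kappa/s)}+\kappa\log\frac s\eta .\tag{1}$$
We prove three statements.

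- For every law with fourth moment at most $\kappa$, an efficient algorithm achieves $\|\hat x-x\|_1\le C\sqrt s\,\epsilon$ from $Cm_*$ measurements, where $C$ is absolute (Theorem 7 and Corollary 8).
- For $\kappa\ge2$, $n\ge2s$ and $\eta\le1/8$, no decoder achieves this with fewer than $cm_*$ measurements (Theorem 10).
- The same guarantee for all supports simultaneously can require $\kappa s/20$ measurements (Proposition 11).

For example, take $\kappa=s$ and $\eta=1/n$. The bound of [3] is then at least of order $s^2\log n\log(1/\epsilon)$, whereas $m_*$ is of order $s\log n$.

Several ingredients come from earlier work: truncation of the design [8], [12], iterative soft thresholding [13], thresholding driven by signs of residuals [14], and restarted subgradient steps [15]. The lower estimate in Theorem 6 follows the pattern of the small-ball method [16]. Lemma 5 is in the spirit of [17], where the norm of a heavy-tailed matrix is repaired by removing a small part of it. The sharp rate comes from using two different truncation levels together with a self-normalized clipping of the residual.

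## II. Clipped Correlations

In this section, $\xi$ is symmetric, $\mathbb E|\xi|^2=1$, and $K\ge1$ satisfies
$$\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|^2>K\}\big]\le\delta^2.\tag{2}$$
The absolute constant $\delta\le1/100$ is fixed at the end of the section. The letter $C$ denotes absolute constants that do not depend on $\delta$. Fix $S\subseteq[n]$ with $|S|=s$, and put
$$D=\max\{s,K\},\qquad p=\frac sD,\qquad \Lambda=\log\frac ep,\qquad\lambda=\frac1{100\sqrt D}.$$
We assume that
$$m\ge C_*\Big(\frac{D\log(en/s)}\Lambda+K\log(2s)\Big),\tag{3}$$
where $C_*$ is sufficiently large in terms of $\delta$. Note that $p\ge1/K$ and $m\Lambda\ge C_*K\log(en)$. An event is called *likely* if it has probability at least $1-Ce^{-\delta^2m/K}$.

We write $a\cdot v=\sum_l a_lv_l$ and $\langle a,v\rangle=\sum_l\bar a_lv_l$. Subscripts on matrices select rows. We set $\operatorname{sgn}\zeta=\zeta/|\zeta|$ and $\operatorname{sgn}0=0$.

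The two truncations of $A$ and their difference are
$$\Phi_{jl}=A_{jl}\mathbf 1\{|A_{jl}|^2\le K\},\qquad B_{jl}=A_{jl}\mathbf 1\{|A_{jl}|^2\le D\},\qquad M=B-\Phi .$$
Residuals are formed with $B$, because $Bx$ and $Ax$ agree in most rows. Correlations are formed with $\Phi$, which limits the influence of the other rows.

**Algorithm 1** Clipped correlation

> **Input:** $\Phi$, $B$, $y$, $p$, and a point $z\in\mathbb C^n$.
>
> 1. Compute $r=y-Bz$.
> 2. Let $w$ maximize $\Re\langle w,r\rangle$ over $W=\{w\in\mathbb C^m:\|w\|_\infty\le1,\ \|w\|_2^2\le pm\}$.
>
> **Output:** $g(z)=\frac1m\Phi^*w$.

If $r$ has at most $pm$ nonzero entries, we take $w_j=\operatorname{sgn}r_j$. This is always the case when $K\le s$. Otherwise we take $w_j=\min\{1,|r_j|/\theta\}\operatorname{sgn}r_j$, where $\theta>0$ is found by sorting so that $\|w\|_2^2=pm$. One call costs $\mathcal O(mn+m\log m)$ operations.

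The analysis uses norms adapted to the law of $\xi$. Let $\varphi$ be distributed as a row of $\Phi$, and set
$$\omega=\tfrac14\max\big\{\sqrt p,\ \min\{1,\|\varphi_S\|_2/\sqrt D\}\big\},$$
$$N(v)=\mathbb E|\varphi\cdot v|,\qquad Q(v)=\mathbb E\big[\omega|\varphi\cdot v|\big],\qquad F(v)=Q(v)+\lambda\|v\|_1 .$$
Since $\mathbb E\omega^2\le p/8$, we have
$$\tfrac14\sqrt p\,N(v)\le Q(v)\le\sqrt{p/8}\,\|v\|_2.\tag{4}$$

Call $u\in[0,K^{-1/2}]^n$ *admissible* if $\|u\|_2\le1$. Define
$$\|v\|_{(K)}=\max_{u\text{ admissible}}\sum_lu_l|v_l|,\qquad\rho(v)=\max\big\{\|v\|_{(K)},\ \|v\|_1/\sqrt D\big\}.$$
The first of these is the interpolation norm familiar from Rademacher sums [18]. Let $V$ be the unit ball of $\rho$, and let $V''=\{v:\|v\|_1\le\sqrt K\}$. If $K<s$, let
$$V'=\{v:\|v\|_2\le1,\ \|v\|_\infty\le K^{-1/2},\ \|v\|_1\le\sqrt s\}.$$
If $K\ge s$, let $V'=\{0\}$.

**Lemma 1.** *Every $v\in V$ is a sum of disjointly supported vectors $v'\in V'$ and $v''\in V''$. Moreover, for all $v\in\mathbb C^n$,*
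$$2\lambda\|v_S\|_1\le\tfrac14Q(v),\qquad \|v\|_2/\sqrt K\le\rho(v)\le100F(v).\tag{5}$$

*Proof.* If $K\ge s$, then $\rho(v)=\|v\|_1/\sqrt K$ and $V=V''$. Let $K<s$ and $v\in V$, and let $v''$ consist of the $k$ entries of $v$ with modulus above $K^{-1/2}$. If $k>K$, the weight $k^{-1/2}$ on these entries would give $\|v\|_{(K)}>1$. Hence $k\le K$, and the weight $K^{-1/2}$ gives $\|v''\|_1\le\sqrt K$. The remainder $v'$ has $\|v'\|_2\le1$, since otherwise the weights $|v'_l|/\|v'\|_2$ would give $\|v\|_{(K)}>1$.

Now let $u$ be admissible and $Z=(\sum_lu_l^2|\varphi_l|^2)^{1/2}$. Multiplying the $\varphi_l$ by independent random signs $\varepsilon_l$ changes neither the law of $\varphi$ nor the value of $Z$. By the Khintchine and Cauchy–Schwarz inequalities,
$$Z\;\mathbb E_\varepsilon\Big|\sum_l\varepsilon_l\varphi_lv_l\Big|\ge\frac Z{\sqrt3}\Big(\sum_l|\varphi_lv_l|^2\Big)^{1/2}\ge\frac1{\sqrt3}\sum_lu_l|v_l||\varphi_l|^2 .$$
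For every $l$, we have $\max\{1,Z\}^2\le1+\sum_{i\ne l}u_i^2|\varphi_i|^2$. This upper bound is independent of $\varphi_l$ and has mean at most $2$. Divide the display by $\max\{1,Z\}$ and apply Jensen's inequality to obtain
$$\mathbb E\big[\min\{1,Z\}|\varphi\cdot v|\big]\ge\frac{1-\delta^2}{\sqrt6}\sum_lu_l|v_l|\ge\frac13\sum_lu_l|v_l| .$$
The choice $u=D^{-1/2}\mathbf 1_S$ gives $Q(v)\ge\|v_S\|_1/(12\sqrt D)$, which implies the first claim in (5).

Maximizing over $u$ gives $\|v\|_{(K)}\le3N(v)$. For $K<s$ we have $N=4Q$, so $\rho\le100F$. For $K\ge s$ this bound is immediate. Finally, the weights $|v_l|/(\sqrt K\|v\|_2)$ give $\|v\|_2\le\sqrt K\rho(v)$. □

We use the Chernoff and Bennett inequalities in the following forms. For independent $Y_j\in[0,1]$,
$$P\Big(\sum_jY_j\ge t\Big)\le\exp\Big(-t+2\sum_j\mathbb EY_j\Big).\tag{6}$$
For independent, centered, real $Y_j$ with $|Y_j|\le b$ and total variance at most $\sigma^2$,
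$$P\Big(\sum_jY_j\ge t\Big)\le\exp\Big(-\frac t{2b}\log\Big(1+\frac{bt}{\sigma^2}\Big)\Big).\tag{7}$$
The next lemma is standard.

**Lemma 2.** *Let $X_j$ be finitely many independent bounded random vectors in $\mathbb C^n$. Let $\mathcal T\ni0$ be compact, with $\sum_j\mathbb E|X_j\cdot v|^2\le\sigma^2$ for $v\in\mathcal T$. Let $b,\nu>0$ and $f_v(X)=\min\{|X\cdot v|,b\}$. With probability at least $1-2e^{-\nu}$,*
$$\sup_{v\in\mathcal T}\Big|\sum_j\big(f_v(X_j)-\mathbb Ef_v(X_j)\big)\Big|\le C\Big(\mathbb E\sup_{v\in\mathcal T}\Big|\sum_j\varepsilon_jX_j\cdot v\Big|+\sigma\sqrt\nu+b\nu\Big),$$
*where the $\varepsilon_j$ are independent random signs.*

*Proof.* Let $Z$ be either of the two one-sided suprema. By [19, Theorem 1.1],
$$P(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(2\sigma^2+4b\,\mathbb EZ+3bt)\big).$$
It remains to bound $\mathbb EZ$. We symmetrize and use the contraction inequality of [20]. For a 1-Lipschitz function $\psi:\mathbb C\to\mathbb R$ and a second independent sign sequence $\varepsilon'_j$, it states that
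$$\mathbb E\sup_\zeta\sum_j\varepsilon_j\psi(\zeta_j)\le\sqrt2\,\mathbb E\sup_\zeta\sum_j(\varepsilon_j\Re\zeta_j+\varepsilon_j'\Im\zeta_j).$$
Take $\psi=\min\{|\cdot|,b\}$ and $\zeta_j=X_j\cdot v$. □

The expected suprema in Lemma 2 are bounded as follows.

**Lemma 3.** *Let each coordinate of $G\in\mathbb C^n$ be a sum of independent centered variables, with $\mathbb E|G_l|^2\le m$.*

*(a) If the summands are bounded by $\sqrt K$, then $\mathbb E\sup_{v\in V''}|G\cdot v|\le3\Lambda m$.*

*(b) If in addition $\mathbb E|G_l|^2\le pm$ for $l\notin S$, this bound improves to $6\delta m$.*

*(c) If $K<s$ and the summands are bounded by $\sqrt s$, then $\mathbb E\sup_{v\in V'}|G\cdot v|\le3\delta m$.*

*Proof.* Suppose the summands of $G_l$ are bounded by $\sqrt b$ and $\mathbb E|G_l|^2\le qm$, where $q\le1$. For $a\ge\delta$, concavity gives $\log(1+a/q)\ge\delta\log(1+1/q)\ge\frac\delta2\log(e/q)$. Applying (7) to real and imaginary parts yields
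$$P(\sqrt b\,|G_l|\ge2am)\le4e^{-a\alpha},\qquad\alpha=\frac{\delta m\log(e/q)}{4b}.$$
Let $I$ be a set of such coordinates, and let $a_0\ge\delta$ satisfy $a_0\alpha\ge8+\log|I|$. Integration gives
$$\mathbb E\max_{l\in I}\sqrt b\,|G_l|\le2m\big(a_0+4|I|e^{-a_0\alpha}/\alpha\big)\le3a_0m .$$
Take $b=K$. By (3), the condition holds for $(I,q,a_0)=([n],1,\Lambda)$, which proves (a). It also holds for $(S,1,\delta)$ and $(S^c,p,\delta)$, which proves (b).

For (c), take $b=s$ and $q=1$. Here $\Lambda=1$, so (3) gives $\delta\alpha\ge8+\log(n/s)$. For $v\in V'$,
$$|G\cdot v|\le2\delta m+\Big(\frac1s\sum_l\big(\sqrt s\,|G_l|-2\delta m\big)_+^2\Big)^{1/2}.$$
The expression under the root has mean at most $32(n/s)e^{-\delta\alpha}m^2/\alpha^2\le\delta^2m^2$. □

We also need an upper estimate on the set
$$U=\{u:\|u\|_2\le1,\ \|u\|_\infty\le K^{-1/2},\ \|u\|_1\le\sqrt D/\delta\}\supseteq V'.$$

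**Lemma 4.** *Let $\delta\le\beta\le1$ and $k\le\beta m$. Let $\Psi\in\mathbb C^{k\times n}$ have independent centered entries, bounded by $\sqrt K$ and of variance at most one. With probability at least $1-e^{-\beta m}$,*
$$|\langle w,\Psi u\rangle|\le C\beta m\qquad\text{whenever }u\in U,\ \|w\|_\infty\le1,\ \|w\|_2^2\le\beta pm .$$

*Proof.* Put $t=\lceil D/\delta^2\rceil$. Let $U_t$ be the set of $t$-sparse vectors with $\|u\|_2\le1$ and $\|u\|_\infty\le K^{-1/2}$. Split $u\in U$ into blocks $u^{(1)},u^{(2)},\dots$ of $t$ entries in order of decreasing modulus. Then $u^{(1)}\in U_t$ and, since $t\ge K$, also $u^{(i+1)}\in t^{-1/2}\|u^{(i)}\|_1U_t$. Hence $U\subseteq2\operatorname{conv}U_t$.

A symmetric convex body in $\mathbb C^d$ has a $\frac12$-net, in its own norm, with at most $25^d$ points. The body lies in twice the convex hull of this net. Choose such nets for the set of vectors $w$, and for the part of $U_t$ on each support of size $\min\{t,n\}$. The supremum in question is at most $8$ times the maximum of $\Re\langle w,\Psi u\rangle$ over pairs of net points. By (3), the logarithm of the number of pairs is at most
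$$\beta m\log25+t\log(25en/s)\le5\beta m\Lambda .$$
For a fixed pair, the summands $\Re(\bar w_j\Psi_{jl}u_l)$ are bounded by $1$ and have total variance at most $\beta pm$. By (7), their sum exceeds $12\beta m$ with probability at most $e^{-6\beta m\Lambda}$. A union bound finishes the proof. □

The entries above $\sqrt K$ can be controlled outside a small set of rows. This set is used only in the analysis.

**Lemma 5.** *Let $H=A-\Phi$. On a likely event determined by $H$, there is a set $J\subseteq[m]$, also determined by $H$, such that $|J|\le4\delta pm$ and*

*(i) $A_{jl}=B_{jl}$ for all $j\notin J$ and $l\in S$;*

*(ii) $\|M_{J^c}v\|_1\le C\delta m\rho(v)$ for all $v\in\mathbb C^n$.*

*Proof.* By (2), a given row violates (i) with probability at most $s\delta^2/D=\delta^2p$. By (6), at most $\delta pm$ rows do so, except with probability $e^{-\delta pm/2}$. If $K\ge s$, then $M=0$ and we are done.

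Let $K<s$, so that $p=\Lambda=1$. The entries of $M$ are centered and satisfy
$$|M_{jl}|\le\sqrt s,\quad\mathbb E|M_{jl}|^2\le\delta^2,\quad\mathbb E|M_{jl}|\le\delta^2/\sqrt K,\quad P(M_{jl}\ne0)\le\delta^2/K .$$
We first prove (ii) with constant probability. Call column $l$ *heavy* if $\sum_j|M_{jl}|>\delta m/\sqrt K$. Conditionally on any one of its entries, (6) shows that it is heavy with probability at most
$$\exp\Big(1-\frac{\delta m}{2\sqrt{Ks}}\Big)\le\frac Kn .$$
The last step uses (3) and $\log(en/K)\le2\sqrt{s/K}\log(en/s)$.

The expected number of nonzero entries in heavy columns is therefore at most $\delta^2m$. With probability at least $1-\delta$, they occupy a set $J_0$ of at most $\delta m$ rows. Every column of $M_{J_0^c}$ has $\ell_1$-norm at most $\delta m/\sqrt K$, so $\|M_{J_0^c}v\|_1\le\delta m$ on $V''$.

On $V'$ we have $|M_j\cdot v|\le s$ and $\mathbb E\|Mv\|_1\le\delta m$. Apply Lemma 2 with $b=s$, $\sigma^2=m$ and $\nu=3$, together with Lemma 3(c) and (3). With probability at least $0.9$, this gives $\|Mv\|_1\le C\delta m$ on $V'$.

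Let $\mathcal G$ be the set of matrices that satisfy a bound of the form (ii), with the constant just obtained, after deletion of at most $\delta m$ rows. By Lemma 1, we have shown that $P(M\in\mathcal G)\ge1/2$.

To amplify the probability, let $d(M)$ be the minimum over $M',M''\in\mathcal G$ of the number of rows $j$ with $M_j\notin\{M'_j,M''_j\}$. Talagrand's inequality for control by two points [21, Theorem 3.1.1] states that, for independent rows,
$$\mathbb E\,2^{d(M)}\le P(M\in\mathcal G)^{-2}.$$
Thus $d(M)\le\delta m$, except with probability $4\cdot2^{-\delta m}$. Delete these $d(M)$ rows, as well as the rows deleted from the minimizing $M'$ and $M''$. Every remaining row of $M$ is a retained row of $M'$ or of $M''$. So (ii) holds, with twice the constant, after at most $3\delta m$ deletions. Finally, add the rows that violate (i). □

The next theorem says that $g(z)$ points from $z$ towards $x$. It holds for all $z$ at once, so the same rows can be used in every iteration.

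**Theorem 6.** *For suitable absolute constants $\delta,C_*,C_1$, the following event is likely. For all $x$ supported in $S$, all $\epsilon\ge0$, all $y=Ax+h$ with $\|h\|_2\le\epsilon\sqrt m$, and all $z,u\in\mathbb C^n$,*
$$\Re\langle g(z),x-z\rangle\ge\tfrac12Q(x-z)-\tfrac\lambda8\|x-z\|_1-2\sqrt p\,\epsilon,\tag{8}$$
$$|\langle g(z),u\rangle|\le C_1\Lambda\|u\|_2+\tfrac\lambda8\|u\|_1 .\tag{9}$$

*Proof.* Throughout, Lemma 2 is used with $\sigma^2=Km$ and $\nu=\delta^2m/K$, so that $\sigma\sqrt\nu=\delta m$. This is allowed because $\|v\|_2^2\le K$ on $V$ and on $V''$. Let $\omega_j$ be the value of $\omega$ for the row $\Phi_j$. By (6), it is likely that $\sum_j\omega_j^2\le pm/2$.

– **Step I: a lower bound over all rows.** Apply Lemma 2 to $X_j=\omega_j\Phi_j$ on $V$, with $b=K/\delta$. Truncation at $b$ lowers each mean by at most $\mathbb E|X_j\cdot v|^2/b\le\delta$. For $l\notin S$, the variables $\omega_j$ and $\Phi_{jl}$ are independent, so $\mathbb E|X_{jl}|^2\le p$. Lemma 1 and Lemma 3(b),(c) therefore bound the expected supremum by $9\delta m$. By homogeneity, it is likely that
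$$\sum_j\omega_j|\Phi_j\cdot v|\ge m\big(Q(v)-C\delta\rho(v)\big)\qquad\text{for all }v.\tag{10}$$

– **Step II: the exceptional rows.** Condition on $H$ in the event of Lemma 5, which fixes $J$. Let $\tilde\varphi$ have iid. coordinates distributed as $\xi$ conditioned on $|\xi|^2\le K$. Given $H$, the entries of $\Phi$ are independent, and $\Phi_j$ is distributed as $\tilde\varphi$ with the coordinates in $\operatorname{supp}H_j$ set to zero. In particular, the entries are centered and have variance at most one.

The unconditional row $\varphi$ arises from $\tilde\varphi$ by retaining each coordinate independently with probability $P(|\xi|^2\le K)\ge1/2$. For $v=v'+v''\in V$ as in Lemma 1, two applications of Jensen's inequality give
$$\mathbb E\big[|\Phi_j\cdot v''|\,\big|\,H\big]\le\mathbb E|\tilde\varphi\cdot v|\le2N(v).$$
Apply Lemma 2 conditionally to the rows in $J$, on $V''$ and with $b=K$. The truncation has no effect, and Lemma 3(b) applies because $|J|\le pm$. It is thus likely that, for all $v\in V$,
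$$\|\Phi_Jv''\|_1\le2|J|N(v)+C\delta m .$$
Lemma 4 with $\beta=4\delta$ gives $\|\Phi_Jv'\|_1\le C\delta m$, since the constraint on $\|w\|_2$ is automatic for $|J|\le\beta pm$. By (4), $|J|N(v)\le16\delta mQ(v)$. Homogeneity and (5) now yield
$$\|\Phi_Jv\|_1\le C\delta mF(v)\qquad\text{for all }v.\tag{11}$$

– **Step III: proof of (8).** Let $v=x-z$, and let $r,w$ be as in Algorithm 1. Define $\tilde w_j=\operatorname{sgn}r_j$ for $j\in J$, and $\tilde w_j=\omega_j\operatorname{sgn}r_j$ otherwise. Then $\tilde w\in W$. The maximality of $w$ and the bound $\|w\|_\infty\le1$ imply
$$\sum_{j\notin J}\Re(\bar w_jr_j)\ge\sum_{j\notin J}\omega_j|r_j| .$$
For $j\notin J$, Lemma 5(i) gives $r_j=\Phi_j\cdot v+M_j\cdot v+h_j$. Insert this on both sides, and then restore the rows in $J$. Since $w$ and $(\omega_j)$ have Euclidean norm at most $\sqrt{pm}$, we get
$$\Re\langle w,\Phi v\rangle\ge\sum_{j=1}^m\omega_j|\Phi_j\cdot v|-2\|\Phi_Jv\|_1-2\|M_{J^c}v\|_1-2\sqrt{pm}\,\|h\|_2 .$$
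By (10), (11), Lemma 5(ii) and (5),
$$\Re\langle g(z),v\rangle\ge Q(v)-C\delta F(v)-2\sqrt p\,\epsilon .\tag{12}$$

– **Step IV: proof of (9).** Apply Lemma 2 to all rows of $\Phi$, on $V''$ and with $b=K$. By Lemma 3(a) and homogeneity, it is likely that
$$\tfrac1m\|\Phi u\|_1\le\|u\|_2+C\Lambda\|u\|_1/\sqrt K\qquad\text{for all }u.\tag{13}$$
Given $u\neq0$, put $a=\max\{\|u\|_2,\delta\|u\|_1/\sqrt D\}$. Let $u''$ consist of the entries of $u$ with modulus above $a/\sqrt K$. Then $\|u''\|_1\le\sqrt K\|u\|_2^2/a\le\sqrt K\|u\|_2$, and $(u-u'')/a\in U$. Use (13) for $u''$, and Lemma 4 with $\beta=1$ for $u-u''$. This gives
$$|\langle g(z),u\rangle|\le C\Lambda\|u\|_2+Ca\le C_1\Lambda\|u\|_2+C\delta\lambda\|u\|_1 .\tag{14}$$
Finally, fix $\delta$ so that $C\delta\le1/8$ in (12) and (14), and then fix $C_*$. □

## III. Iterative Clipped-Correlation Algorithm

We combine Algorithm 1 with the soft-thresholding operator
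$$\operatorname{soft}_a(z)_l=(|z_l|-a)_+\operatorname{sgn}z_l .$$
Its shrinkage compensates for the $\ell_1$-terms in (8) and (9). A preliminary differencing of rows removes the symmetry assumption. Put
$$L=C_1\Lambda+1,\qquad T=\lceil3\cdot10^6KL^2\rceil .$$

**Algorithm 2** Recovery by iterated clipped correlations

> **Input:** $A$, $y$, $s$, $K$, a bound $R\ge\|x\|_2$, and $\epsilon>0$.
>
> 1. Replace the data by the rows $(A_{2j}-A_{2j-1})/\sqrt2$ and the measurements $(y_{2j}-y_{2j-1})/\sqrt2$. Replace $m$ by $\lfloor m/2\rfloor$ and $\epsilon$ by $2\epsilon$.
> 2. Form $\Phi$ and $B$. Set $\hat x=0$ and $\tau=R$.
> 3. **While** $\tau\ge32\epsilon$:
>    - Set $z_0=\hat x$ and $\mu=\sqrt p\,\tau/(16L^2)$.
>    - For $t=0,\dots,T-1$, compute $z_{t+1}=\operatorname{soft}_{\mu\lambda}\big(z_t+\mu g(z_t)\big)$.
>    - Set $\hat x=\frac1T\sum_{t=1}^Tz_t$ and halve $\tau$.
>
> **Output:** $\hat x$.

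**Theorem 7.** *There are absolute constants $\delta,C>0$ with the following property. Let $A\in\mathbb C^{m\times n}$ have iid. centered entries of unit variance, and let $K\ge1$ satisfy*
$$\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|^2>K/2\}\big]\le\delta^2/4 .\tag{15}$$
*Let $1\le s\le n$, $0<\eta\le1/2$ and $m\ge Cm_*(s,n,K,\eta)$. Fix $S\subseteq[n]$ with $|S|\le s$.*

*With probability at least $1-\eta$, the following holds simultaneously for all $R\ge\epsilon>0$, all $x$ supported in $S$ with $\|x\|_2\le R$, and all $h$ with $\|h\|_2\le\epsilon\sqrt m$. Given $y=Ax+h$, and without knowledge of $S$, Algorithm 2 returns $\hat x$ with*
$$\|\hat x-x\|_1\le C\sqrt s\,\epsilon,\qquad\|\hat x-x\|_2\le C\sqrt{\min\{s,K\}}\,\epsilon .$$
*It calls Algorithm 1 at most $CK\log^2(2+K/s)\log(2R/\epsilon)$ times.*

*Proof.* Enlarge $S$ to size $s$. After differencing, the entries are iid., symmetric and of unit variance. Since $|\xi-\xi'|^2/2\le2\max\{|\xi|^2,|\xi'|^2\}$, condition (15) implies (2) for the new entries. The Euclidean norm of the noise does not increase, so the noise bound holds with the new $m$ and $\epsilon$. Because $\log(2+K/s)\le2\Lambda$, a large $C$ ensures (3) and makes the failure probability in Theorem 6 at most $\eta$. We work on the event of that theorem.

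We claim that
$$F(x-\hat x)\le\gamma:=\sqrt p\,\tau\tag{16}$$
whenever the loop condition is tested. Initially this follows from (4) and $\lambda\sqrt s=\sqrt p/100$.

Consider one pass through the loop. Write $v_t=x-z_t$, $\ell_t=\lambda\|v_t\|_1$, $g_t=g(z_t)$ and $\Delta=z_{t+1}-z_t$. The point $z_{t+1}$ minimizes $\frac12\|z-z_t-\mu g_t\|_2^2+\mu\lambda\|z\|_1$. Its optimality condition gives
$$\Re\langle\mu g_t-\Delta,v_{t+1}\rangle\le\mu\lambda\big(\|x\|_1-\|z_{t+1}\|_1\big).$$
Since $x$ is supported in $S$, we have $\|x\|_1-\|z_{t+1}\|_1\le2\|(v_{t+1})_S\|_1-\|v_{t+1}\|_1$. Using $v_{t+1}=v_t-\Delta$ and (5), we obtain
$$\frac{\|v_{t+1}\|_2^2-\|v_t\|_2^2+\|\Delta\|_2^2}{2\mu}\le-\Re\langle g_t,v_t\rangle+|\langle g_t,\Delta\rangle|+\tfrac14Q(v_{t+1})-\ell_{t+1}.$$
Apply (8) and (9), together with $\lambda\|\Delta\|_1\le\ell_t+\ell_{t+1}$ and $Q(v_t)\ge Q(v_{t+1})-\|\Delta\|_2$. The right-hand side is then at most
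$$-\tfrac14Q(v_{t+1})+\tfrac14\ell_t-\tfrac78\ell_{t+1}+L\|\Delta\|_2+2\sqrt p\,\epsilon .$$
Moreover, $L\|\Delta\|_2\le\|\Delta\|_2^2/(2\mu)+\mu L^2/2$. Hence the nonnegative quantity $\Pi_t=\|v_t\|_2^2/(2\mu)+\ell_t/4$ satisfies
$$\Pi_{t+1}\le\Pi_t-\tfrac14F(v_{t+1})+\tfrac12\mu L^2+2\sqrt p\,\epsilon .$$
Sum over $t$ and use the convexity of $F$. The new estimate satisfies
$$F(x-\hat x)\le\frac{4\Pi_0}T+2\mu L^2+8\sqrt p\,\epsilon .$$
By (5) and (16), $\Pi_0\le(8\cdot10^4KL^2+\frac14)\gamma$. The three terms are therefore at most $\gamma/8$, $\gamma/8$ and $\gamma/4$. So (16) is preserved when $\tau$ is halved.

At termination, $F(x-\hat x)\le32\sqrt p\,\epsilon$. The error bounds follow from $\|v\|_1\le100\sqrt D\,F(v)$ and $\|v\|_2\le100\sqrt K\,F(v)$, since $Dp=s$ and $Kp=\min\{s,K\}$. There are at most $\log_2(2R/\epsilon)$ passes, each with $T$ calls. □

**Corollary 8.** *Let the entries of $A$ be iid. and centered, with unit variance and $\mathbb E|\xi|^4\le\kappa$. Then Theorem 7 applies with $K=8\kappa/\delta^2$ whenever $m\ge C'm_*(s,n,\kappa,\eta)$, for an absolute constant $C'$. In particular,*
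$$\mathcal O\big(s\log(en/s)+\kappa\log(n/\eta)\big)$$
*noiseless measurements suffice to recover a fixed $s$-sparse unit vector to every accuracy, with probability at least $1-\eta$.*

*Proof.* The left-hand side of (15) is at most $2\kappa/K$. Also, $m_*(s,n,a\kappa,\eta)\le a\,m_*(s,n,\kappa,\eta)$ for $a\ge1$. If $h=0$, every $\epsilon>0$ is allowed on the same event. □

**Remark 9.** *Condition (15) holds for some $K$ as soon as the variance is finite. If $\mathbb E|\xi|^q\le\kappa^{q/2-1}$ for some $q>2$, one can take $K=2\kappa(4/\delta^2)^{2/(q-2)}$. Corollary 8 then holds with constants depending only on $q$. The law in Theorem 10 has $\mathbb E|\xi|^q=\kappa^{q/2-1}$, so the rate is sharp for every fixed $q>2$.*

## IV. Lower Bounds

We first show that both terms in (1) are necessary, regardless of computational cost. The proof adapts the zero-column argument of [10] and the entropy argument of [11].

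**Theorem 10.** *Let $\kappa\ge2$, $n\ge2s$, $0<\eta\le1/8$ and $C_0\ge1$. Let $\xi$ take the values $\pm\sqrt\kappa$ with probability $1/(2\kappa)$ each, and the value $0$ otherwise, so that $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=\kappa$.*

*Suppose a decoder $(A,y,\epsilon)\mapsto\hat x$ has the following property. For every $\epsilon>0$ and every $s$-sparse unit vector $x$, with probability at least $1-\eta$,*
$$\|\hat x-x\|_1\le C_0\sqrt s\,\epsilon\qquad\text{for all }h\text{ with }\|h\|_2\le\epsilon\sqrt m .\tag{17}$$
*Then $m\ge c\,m_*(s,n,\kappa,\eta)$, where $c>0$ depends only on $C_0$.*

*Proof.* Let $x$ have independent uniform entries $\pm s^{-1/2}$ on $[s]$ and vanish elsewhere. Take $h=0$ and $\epsilon<1/(C_0s)$. Then (17) determines all signs of $x$. If one of the first $s$ columns vanishes, the corresponding sign is independent of the data, and the decoder fails with conditional probability at least $1/2$.

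A column vanishes with probability $\pi_0=(1-1/\kappa)^m\ge4^{-m/\kappa}$. Thus $1-e^{-s\pi_0}\le2\eta$, which gives $s\pi_0\le4\eta$ and
$$m\ge\frac{\kappa\log(s/(4\eta))}{\log4}\ge\frac{\kappa\log(s/\eta)}{3\log4}.\tag{18}$$

For the other term, choose $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates. Consider vectors with a single nonzero entry, equal to $s^{-1/2}$, in each block. The Gilbert–Varshamov bound gives a family $\mathcal C$ of at least $\lfloor n/s\rfloor^{s/6}$ such vectors, any two of which differ in at least $s/4$ blocks. Their $\ell_1$-distances are at least $\sqrt s/2$, and $\log|\mathcal C|\ge cs\log(en/s)$. If $\log|\mathcal C|\le2$, then $s\log(en/s)$ is bounded and (18) already proves the theorem.

Otherwise, let $x$ be uniform on $\mathcal C$ and take $\epsilon=1/(5C_0)$. Then (17) identifies $x$. Write $\mathcal H$ for entropy. Since $x$ is independent of $A$, Fano's inequality gives
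$$\sum_{j=1}^m\mathcal H(y_j)\ge\tfrac78\log|\mathcal C|-\log2\ge\tfrac12\log|\mathcal C|\tag{19}$$
for any admissible choice of noise that makes $y$ discrete. For an integer-valued $Z$ and $0<\beta<1$, comparison with the law proportional to $\beta^{|k|}$ yields
$$\mathcal H(Z)\le\log\frac{1+\beta}{1-\beta}+\mathbb E|Z|\log\frac1\beta .$$

– **Case I: $\kappa\ge s$.** Take $h=0$. Then $Z=y_j\sqrt{s/\kappa}$ is an integer with $\mathbb E|Z|\le s/\kappa$. The choice $\beta=s/(2\kappa)$ gives $\mathcal H(y_j)\le C(s/\kappa)\log(2+\kappa/s)$.

– **Case II: $\kappa<s$.** Let $h$ round each $(Ax)_j$ towards zero to a multiple of $\epsilon$. Then $Z=y_j/\epsilon$ is an integer with $\mathbb E|Z|\le5C_0$. The choice $\beta=1/2$ gives $\mathcal H(y_j)\le CC_0$.

In both cases, (19) bounds $m$ from below by a constant multiple of the first term of (1). Together with (18), this proves the theorem. □

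As in [3], the support in Theorem 7 is fixed before $A$ is drawn. This restriction is necessary.

**Proposition 11.** *Let $\kappa\ge4$, $C_0\ge1$ and $\Gamma=3C_0\kappa s^{3/2}$. Let $n\ge2\Gamma^5+1$ and $m\le\kappa s/20$. There is a symmetric law with unit variance and fourth moment at most $\kappa$ for which, with probability at least $4/5$, no decoder satisfies (17) for all $\epsilon>0$ and all $s$-sparse $x$ with $\|x\|_2\le1$.*

*Proof.* Put $a^2=\kappa(1-\Gamma^{-2})/2$. Let $\xi$ be real and symmetric, with $P(|\xi|=\Gamma)=\Gamma^{-4}$, $P(|\xi|=a)=2/\kappa$, and $\xi=0$ otherwise. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le1+\kappa/2\le\kappa$.

Except with probability $1/10+m\Gamma^{-4}$, the first column has at most $s$ nonzero entries, all of modulus $a$. A given column has its only entry of modulus $\Gamma$ in row $j$ with probability at least $\Gamma^{-4}/2$. Hence, except with probability $me^{-\Gamma}$, every row $j$ has such a column $l(j)\ne1$. Since $\Gamma\ge12$ and $m\le\Gamma$, both events hold with probability at least $4/5$.

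Let $\mathbf e_l$ denote the standard basis vectors, and set
$$x'=\sum_{j:\,A_{j1}\ne0}\frac{A_{j1}}{A_{j,l(j)}}\,\mathbf e_{l(j)} .$$
This vector is $s$-sparse, and $\|x'\|_2\le\sqrt s\,a/\Gamma\le1$. In $Ax'$, the entries of modulus $\Gamma$ reproduce the first column exactly. Therefore
$$\|A\mathbf e_1-Ax'\|_\infty\le\frac{sa^2}\Gamma\le\frac1{3C_0\sqrt s}=:\epsilon .$$
The data $y=A\mathbf e_1$ are thus admissible for both $\mathbf e_1$ and $x'$. If (17) held for both, we would get $1\le\|\mathbf e_1-x'\|_1\le2/3$. □

For $\kappa=s$ and $n$ a sufficiently large fixed power of $s$, a fixed support needs $\mathcal O(s\log s)$ measurements at constant confidence, whereas all supports together can need $\Omega(s^2)$. Hence Theorem 7 cannot be deduced from a restricted isometry or robust null space property, since these give stable recovery on all supports.

## V. Conclusion

Under the assumptions of [3], the sample complexity of stable recovery is given by (1). It does not depend on the accuracy, and the fourth moment and the confidence level do not multiply the sparsity. In particular, the Gaussian order $s\log(en/s)$ is retained whenever $\kappa\log(n/\eta)\lesssim s\log(en/s)$.

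Optimality refers to the number of measurements needed for the guarantee (17). For $\kappa\ge s$, the lower bound already holds without noise. We do not claim that the noise factor $\sqrt{\min\{s,\kappa\}}$ in the $\ell_2$-bound is optimal, nor the number of iterations, which is nearly linear in $\kappa$. The numerical constants have not been tuned for practical use.
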